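# Sine–Cosine Exclusion and Line Splitting in Super-Resolution Sparse Spectral Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse spectral estimator may penalize the sine and cosine coefficients at each frequency jointly or separately. We determine what separate $l_1$ penalization does on a fine grid. With samples at times $1,\dots,N$ and more than $2N$ grid frequencies, basis pursuit and the lasso never select both atoms of a pair, whatever the data and the regularization parameter. The threshold $2N$ is sharp. As the sample size and the oversampling grow, each sinusoid of generic phase is replaced by a false doublet of spacing $1/(2N)$ and two infinite trains of side lines. Their amplitudes are found in closed form and are the same with and without noise. The resolution of the method is governed by how deep the time origin lies inside the record. All results extend to dictionaries with any even number of equally spaced phases.

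## I. Introduction

Line spectral estimation seeks the frequencies, amplitudes and phases of a few sinusoids from a short record. A common way to exceed the Fourier resolution is to regress the data on sines and cosines from a fine frequency grid, with a sparsity penalty. Chen and Donoho [1] used the $l_1$ norm of the coefficients. Bourguignon, Carfantan and Idier [2] argued for penalizing the modulus of each complex amplitude. She, Wang, Li and Wu [3] built their group iterative spectrum thresholding (GIST) on this *pairing* of the atoms. They motivate pairing as prior information, and explain the weakness of basis pursuit (BP) by the coherence of the dictionary.

Two facts suggest that more is involved. (a) Coherence alone does not prevent exact recovery. The paired $l_1$ estimator recovers well-separated sinusoids on arbitrarily fine grids [4]. (b) The unpaired estimator can fail on a single noiseless sinusoid. Kato and Uemura [5, Sec. 3.5] observed numerically that the lasso splits a badly phased tone in two, and they proposed adding more phases to the dictionary.

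This paper asks *when an unpaired $l_1$ estimator is able to select a pair at all, and what it returns when it is not*. We prove that selected atoms of different phases repel each other, for every data vector. We then find the exact grid size at which recovery ceases, the order of the resolution limit, and the complete limiting shape of a split line. To our knowledge these are the first theorems on this phenomenon.

Section II sets up the problem and reviews earlier work. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendices.

## II. Model Setup and The Pairing Question

Unless stated otherwise, a real signal is observed at $t=1,\dots,N$:
$$y(t)=\alpha^*+\sum_{l=1}^K A_l\cos(2\pi f_l^*t-\phi_l^*)+e_t,\qquad A_l>0. \tag{1}$$
The grid is $f_k=k/(2D)$, $1\le k\le D$. As in [3], the true frequencies $f_l^*\in(0,1/2)$ lie on it. Let $\Delta$ be the minimum distance modulo one between the points $0,\pm f_1^*,\dots,\pm f_K^*$.

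Fix an even $L\ge4$, and let $\Phi$ consist of the $L$ multiples of $2\pi/L$ modulo $2\pi$. We study
$$\min_{\alpha\in\mathbb R,\;c\ge0}\ \frac12\sum_t\Big(y(t)-\alpha-\sum_{k=1}^D\sum_{\phi\in\Phi}c_{k,\phi}\cos(2\pi f_kt-\phi)\Big)^2+\lambda\|c\|_1. \tag{2}$$
By $\lambda=0$ we mean BP, which minimizes $\|c\|_1$ subject to an exact fit. An atom is *selected* if $\hat c_{k,\phi}>0$.

For $L=4$ the atoms are $\pm\cos$ and $\pm\sin$. Then (2) is the ordinary lasso with penalty $\lambda\sum_k(|a_k|+|b_k|)$, where $a_k,b_k$ are the cosine and sine coefficients. Larger $L$ gives the dictionaries of [5]. Allowing all phases gives the paired penalty $\lambda\sum_k(a_k^2+b_k^2)^{1/2}$.

A true phase is *generic* if it is not in $\Phi$. Let $c^*$ represent each true sinusoid by the two neighboring dictionary phases at its own frequency. Both coefficients are positive when the phase is generic.

Every solution of (2) has a dual polynomial
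$$p(f)=\sum_t r_te^{2\pi itf},\qquad r_t\in\mathbb R,\quad p(0)=0,$$
such that
$$\operatorname{Re}\big(e^{-i\phi}p(f_k)\big)\le1,\quad\text{with equality at every selected atom.} \tag{3}$$
For $\lambda>0$, $r$ is the residual divided by $\lambda$. For $\lambda=0$ it comes from linear programming duality. Conjugate symmetry and periodicity extend (3) to all $k\in\mathbb Z$. Thus $p$ maps the grid into the regular polygon
$$\mathcal P=\{w\in\mathbb C:\operatorname{Re}(e^{-i\phi}w)\le1\text{ for all }\phi\in\Phi\},$$
and recovering a generic phase requires $p$ to reach a vertex.

The existing theory mainly concerns the paired problem, where $\mathcal P$ is a disk. There, a separation of order $1/N$ suffices for exact recovery [4], [6] and is necessary in the worst case [7]. In Gaussian noise, the gridless paired estimator locates well-separated frequencies to within $O(N^{-3/2}\sqrt{\log N})$ [8]. Duval and Peyré [9] showed that, under a nondegeneracy condition, the lasso on a thin grid duplicates spikes onto adjacent grid points. The splitting studied here needs no second sinusoid, and its width does not shrink with the grid step.

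## III. Analysis of Unpaired Selection

### A. An exclusion principle

**Theorem 1.** *Let $y\in\mathbb R^N$ and $\lambda\ge0$ be arbitrary. If a solution of (2) selects atoms of different phases at frequencies $f$ and $f'$, then*
$$|f-f'|\ \ge\ \frac1{LN}-\frac1{2D}. \tag{4}$$
*In particular, if $D>2N$, every solution of the ordinary lasso or of BP has $\hat a_k\hat b_k=0$ for all $k$.*

So when $2D>LN$, every estimated phase belongs to $\Phi$. No signal with a generic phase has its support recovered, at any noise level and under any tuning. Refining the grid only increases the right side of (4).

The proof uses nothing but (3). It therefore also covers missing samples, and any differentiable convex loss in place of the squared error. It rests on an interpolation formula with weights of one sign, in the spirit of M. Riesz's proof of Bernstein's inequality [10, Ch. X].

### B. The sharp threshold and the time origin

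Suppose $L$ divides $2D$. Shifting time by a multiple of $2D/L$ only permutes the atoms at each frequency, so every such multiple acts as an origin. For consecutive integer sampling times $t_1,\dots,t_N$, define the *margin*
$$m=\max\Big\{0,\ \max_{t_0\in(2D/L)\mathbb Z}\min(t_0-t_1,\ t_N-t_0)\Big\}.$$

**Theorem 2.** *In this setting, let $e=0$ and $\lambda=0$.*

*(i) If $m\ge256$ and $\Delta\ge5/m$, then $c^*$ is the unique solution.*

*(ii) Suppose $\phi_1^*$ is generic, $\phi_2^*=\phi_1^*+\pi$, and $f_2^*-f_1^*$ is a positive multiple of $L/(2D)$. If $44\,m\,(f_2^*-f_1^*)\le1$, then $c^*$ is not a solution.*

There are two consequences.

First, the threshold in Theorem 1 is sharp. Fix a signal with a generic phase, sample it at $1,\dots,N$, and let $N\to\infty$ with $2D/(LN)\to\tau$. If $\tau>1$, recovery fails for large $N$. If $0<\tau<1$, then $m\to\infty$ and recovery is exact for large $N$. Hence **the number of phases must reach the oversampling factor $2D/N$**.

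Second, the worst-case resolution is of order $1/m$, with constants independent of $L$. Extending the record on one side of the origin does not improve it until another origin is passed. Centering the time axis gives $m\approx N/2$ and restores the order of resolution of the paired method.

### C. The shape of a split line

We next describe the output when recovery fails. Measure the noise by
$$\eta_N=\sup_f\Big|\sum_t(e_t-\bar e)e^{2\pi itf}\Big|,$$
where $\bar e$ is the mean of $e$. Put $\gamma=2/L$. Write a generic phase as $\phi_l^*=\psi_l+\pi\vartheta_l$ with $\psi_l\in\Phi$ and $0<\vartheta_l<\gamma$, and let $\vartheta_l'=\gamma-\vartheta_l$. Define
$$W_j(\vartheta)=\frac{\Gamma(j+\gamma)}{j!\,(j+\vartheta)\,\Gamma(\vartheta)\,\Gamma(\gamma-\vartheta)},\qquad j=0,1,\dots \tag{5}$$
Vague convergence means convergence against continuous functions of compact support.

**Theorem 3.** *Fix $L$, $K$, the amplitudes, and generic phases. Let $N\to\infty$ with*
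$$D/N\to\infty,\qquad N\Delta\to\infty,\qquad 2\eta_N\le\lambda=o(N).$$
*Then, for any solutions $\hat c$ of (2) and each $l$, the following holds vaguely:*
$$\sum_k\hat c_{k,\phi}\,\delta_{N(f_k-f_l^*)}\ \longrightarrow\
\begin{cases}
A_l\sum_{j\ge0}W_j(\vartheta_l)\,\delta_{-j-\vartheta_l},&\phi=\psi_l,\\[2pt]
A_l\sum_{j\ge0}W_j(\vartheta_l')\,\delta_{j+\vartheta_l'},&\phi=\psi_l+2\pi/L,\\[2pt]
0,&\text{otherwise.}
\end{cases} \tag{6}$$
*Moreover, $\|\hat c\|_1$ converges to the total mass of these limits, which equals $\|c^*\|_1$.*

The limit has no mass at the true frequency. The two central lines are $2/(LN)$ apart for every generic phase, so (4) is within a factor of two of the actual gap. The side lines are spaced by $1/N$ and decay like $j^{-2+2/L}$. The frequency error is thus of exact order $1/N$, against the nearly $N^{-3/2}$ rate of the paired estimator.

*Remark.* The hypotheses include noiseless BP. For i.i.d. $\mathcal N(0,\sigma^2)$ noise, they hold with probability tending to one under the usual choice $\lambda=C\sigma\sqrt{N\log N}$ with $C$ large. Off-grid frequencies can be rounded to the grid, which adds $O(N^2/D)=o(N)$ to $\eta_N$.

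The proof constructs an explicit extremal function. Its form was suggested by the maximal range theory of Córdova and Ruscheweyh [11], whose extremal polynomials have all their critical points on the circle. For $L=4$, the nodes in (6) are a translate of $\pm(j+1/4)$, a sequence of the kind used by Ingham and Levinson in nonharmonic Fourier analysis [12].

### D. Standardized dictionaries

The procedures in [3] and [5] center and scale the columns. This amounts to using the penalty $\lambda\sum s_{k,\phi}c_{k,\phi}$ in (2), where $s_{k,\phi}$ is $\sqrt2$ times the empirical standard deviation of the atom. The exclusion survives this change.

**Theorem 4.** *For every $L$ and $\varepsilon>0$ there is an $N_0$ with the following property. If $N\ge N_0$ and $2D\ge(1+\varepsilon)LN$, then for any $y$ and $\lambda\ge0$, no solution of the standardized problem selects two adjacent phases at one frequency in $[\varepsilon,1/2-\varepsilon]$.*

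## IV. Examples

The values below come from the formulas above or from the cited papers. No simulations were run.

*1) The design of [3].* That study takes $t=1,\dots,100$ and $D=250>2N$. Four of its five sinusoids have generic phases. By Theorem 1, the lasso on the unscaled dictionary cannot select both atoms of any of them, for any noise realization or any $\lambda$.

*2) One sinusoid.* Take $L=4$ and $y(t)=\cos(2\pi f^*t-\pi/4)$. The limit (6) has cosines below $f^*$ and sines above it:

| Offset $N(f-f^*)$ | $\pm0.25$ | $\pm1.25$ | $\pm2.25$ | $\pm3.25$ |
|---|---|---|---|---|
| Amplitude of each line | 0.539 | 0.054 | 0.022 | 0.013 |

The side lines carry 23.7% of the $l_1$ mass. For a phase midway between two dictionary phases, this share is 5.6% at $L=8$ and 1.3% at $L=16$. Adding phases reduces the artifact, but no fixed $L$ removes it.

*3) The observation in [5].* For such a tone with period 10 and $N=100$, Kato and Uemura report a sine at period 9.818 and a cosine at period 10.193. The order of the two lines agrees with (6). Their spacing, $0.375/N$, lies between the fine-grid bound $0.25/N$ and the limit $0.5/N$. The comparison is only indicative, since their columns are standardized and their penalty is not small.

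## V. Conclusions

On the usual time axis, an $l_1$ estimator that ignores the sine–cosine pairing is forced to break every pair once the grid is oversampled more than four times. In the fine-grid limit it replaces each generic sinusoid by the pattern (6), which could be mistaken for a resolved doublet. Pairing the atoms or centering the time axis restores exact recovery of well-separated noiseless signals.

Our analysis assumes integer sampling times and a grid covering the whole band. Irregular times, restricted bands, and the line shape at a fixed oversampling factor remain open.

## Appendix A. Proof of Theorem 1

We often replace $p$ by $e^{-i\psi}p$ with $\psi\in\Phi$, which relabels the phases. The lemmas therefore allow complex $r_t$. Write $p_k=p(f_k)$.

**Lemma A.1.** *Let $\Lambda$ be a positive integer with $\Lambda N<2D$. Suppose $X_k:=1-\operatorname{Re}p_k\ge0$ for all $k$, and $X_u=0$. For integers $u-\Lambda<a<u<b<u+\Lambda$,*
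$$\operatorname{Im}(p_b-p_a)>X_a\cot\frac{\pi(u-a)}\Lambda+X_b\cot\frac{\pi(b-u)}\Lambda .$$

*Proof.* Put $x=(b-u)/\Lambda$ and $x'=(u-a)/\Lambda$. On $0\le\theta\le1$, the function
$$(\cot\pi x-i)e^{2\pi ix\theta}+(\cot\pi x'+i)e^{-2\pi ix'\theta}$$
has Fourier coefficients
$$\omega_j=\frac1{\pi(x-j)}+\frac1{\pi(x'+j)}=\frac{x+x'}{\pi(x-j)(x'+j)}.$$
They are summable, so the Fourier series equals the function on the closed interval. They are negative for $j\ne0$. Evaluating at $\theta=t\Lambda/(2D)$ for $0\le t\le N$ and using linearity gives
$$(\cot\pi x-i)(p_b-p_u)+(\cot\pi x'+i)(p_a-p_u)=\sum_{j\ne0}\omega_j(p_{u+j\Lambda}-p_u).$$
The real part reads
$$\operatorname{Im}(p_b-p_a)-X_b\cot\pi x-X_a\cot\pi x'=\sum_{j\ne0}|\omega_j|X_{u+j\Lambda}.$$
Since $0<t\Lambda<2D$ for $1\le t\le N$, the periodic sequence $j\mapsto p_{u+j\Lambda}$ has mean zero. Hence $X_{u+j\Lambda}$ has mean one, and the right side is positive. ∎

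Let the two selected atoms have indices $u,u'$, and put $d=|u-u'|$. After relabeling, their phases are $0$ and $\phi\in[2\pi/L,\pi]$. If (4) fails, then $\Lambda=L(d+1)$ satisfies $\Lambda N<2D$.

Take $a=\min(u,u')-1$, $b=\max(u,u')+1$ and $Y_k=1-\operatorname{Re}(e^{-i\phi}p_k)$. Apply the lemma to $p$ at $u$ and to $e^{-i\phi}p$ at $u'$. All four cotangents are at least $\cot(\pi/L)$. Add the two inequalities and use the identity
$$\operatorname{Im}p_k+\operatorname{Im}(e^{-i\phi}p_k)=\cot(\phi/2)\,(X_k-Y_k).$$
This yields
$$\cot(\phi/2)\,(X_b-Y_b-X_a+Y_a)>\cot(\pi/L)\,(X_a+X_b+Y_a+Y_b).$$
That is impossible, because $0\le\cot(\phi/2)\le\cot(\pi/L)$ and all $X_k,Y_k$ are nonnegative. ∎

## Appendix B. Proof of Theorem 2

The following notation is used from now on. Let $\ell_0(w)=\operatorname{Re}w$ and $\ell_1(w)=\operatorname{Re}(e^{-2\pi i/L}w)$. Both equal one at the vertex $v=e^{i\pi/L}/\cos(\pi/L)$ of $\mathcal P$. Put
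$$X=\ell_0(v-p),\quad Y=\ell_1(v-p),\quad Z=X+Y,\quad w_j=\frac1{L^2j^2-1},\quad\tau_L=\frac L\pi\tan\frac\pi L.$$
Let $\mu$ be the $2\pi/L$-periodic function that equals $\cos(\xi-\pi/L)$ on $[0,2\pi/L]$. Direct integration gives
$$\mu(\xi)=\tau_L\cos(\pi/L)\Big(1-\sum_{j\ne0}w_je^{iLj\xi}\Big). \tag{7}$$

**Lemma B.1.** *For $h>0$, let $E(f)=\sum_tr_t[\mu(2\pi th)-\cos(2\pi th-\pi/L)]e^{2\pi itf}$. Then*
$$X(f-h)+Y(f+h)+\tau_L\sum_{j\ne0}w_jZ(f+Ljh)=\tau_LZ(f)+2\operatorname{Re}\big(e^{-i\pi/L}E(f)\big). \tag{8}$$
*If the times are $1,\dots,N$ and $LhN\le1$, then $E=0$.*

*Proof.* By (7),
$$E(f)=\tau_L\cos\tfrac\pi L\Big(p(f)-\sum_{j\ne0}w_jp(f+Ljh)\Big)-\tfrac12e^{-i\pi/L}p(f+h)-\tfrac12e^{i\pi/L}p(f-h).$$
Multiply by $2e^{-i\pi/L}$ and take real parts. Then use $2\cos(\pi/L)\operatorname{Re}(e^{-i\pi/L}p)=2-Z$ and $\tau_L(1-\sum_{j\ne0}w_j)=1$, the latter being (7) at $\xi=0$. The last claim follows from the definition of $\mu$. ∎

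*Part (i).* Shift time by a multiple of $2D/L$ so that the record contains $[-m,m]$. We use [4, Prop. 2.1]: if $n\ge128$ and $\mathcal S\subset\mathbb R/\mathbb Z$ has separation at least $2/n$, then any unimodular values on $\mathcal S$ are interpolated by a trigonometric polynomial of degree at most $n$ whose modulus is below one elsewhere.

Take $n=\lfloor m/2\rfloor$ and $\mathcal S=\{0,\pm f_l^*\}$. Let $g_\epsilon$ interpolate the signs $\epsilon\in\{\pm1\}^{\mathcal S}$, and put $h_s=\mathbb E[\epsilon_sg_\epsilon]$ for uniformly random $\epsilon$. Then $h_s(s')=\delta_{ss'}$ on $\mathcal S$. Off $\mathcal S$, Bessel's inequality gives $\sum_s|h_s|^2<1$.

Let $v_l$ be the vertex of $\mathcal P$ at which the two phases assigned to the $l$th sinusoid are active. Define
$$\tilde p=\sum_l\big(v_l|h_{f_l^*}|^2+\bar v_l|h_{-f_l^*}|^2\big),\qquad p(f)=\tfrac12\big(\tilde p(f)+\overline{\tilde p(-f)}\big).$$
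This $p$ has real coefficients and degree at most $m$, with $p(0)=0$ and $p(f_l^*)=v_l$. Off $\mathcal S$ it lies in the interior of $\mathcal P$.

By duality, $c^*$ is optimal, and every solution uses only those two phases at each true frequency. These atoms and the constant are linearly independent on $[-m,m]$ by the Vandermonde determinant, since $|\mathcal S|\le m/5$. Uniqueness follows.

*Part (ii).* Write $f_2^*-f_1^*=Ln/(2D)$ with $n\ge1$. The hypothesis implies $m\le D/L$, so $\beta:=\pi m/D\le\pi/L$. No multiple of $2D/L$ lies strictly between $t_1+m$ and $t_N-m$. After a shift, the record therefore lies in $[-m,2D/L+m]$. The shift keeps the two phases generic and opposite.

Suppose $c^*$ is a solution. After a rotation, its dual polynomial has $p(f_1^*)=v$ and $p(f_2^*)=-v$. Take $h=1/(2D)$, so that $\xi=2\pi th$ lies in $[-\beta,2\pi/L+\beta]$. On this interval,
$$\mu(\xi)-\cos(\xi-\pi/L)=2\sin(\pi/L)\big[\sin T(\xi+\beta)+\sin T(\xi-2\pi/L-\beta)\big],$$
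where $T$ is the $2\pi$-periodic extension of $(\beta-|\xi|)_+$.

The Fourier coefficients of $T$ are nonnegative and sum to $\beta$. By the power series of the sine, those of $\sin T$ have $l_1$ norm at most $\sinh\beta$. Since $|p|\le1/\cos(\pi/L)$ on the grid, we get $|E|\le4\tan(\pi/L)\sinh\beta$ there.

Now apply (8) to $p$ at $f_1^*$ and to $-p$ at $f_2^*$. For $-p$, the role of $Z$ is played by $4-Z\ge0$. Adding the results gives
$$\sum_{j\ne0}w_jZ(f_1^*+Ljh)+\sum_{j\ne0}w_j\big(4-Z(f_2^*+Ljh)\big)\le\frac{16\pi}L\sinh\beta .$$
The weights decrease in $|j|$. So for $j\ge n$, each of the points $f_1^*+Ljh$ and $f_2^*-Ljh$ contributes at least $4w_j$ to the left side. That side is therefore at least $8\sum_{j\ge n}w_j\ge8/(L^2n)$. As $\sinh\beta\le1.11\beta$ for $\beta\le\pi/4$, we obtain
$$1\le4.44\,\pi^2\,m\,(f_2^*-f_1^*).$$
Since $4.44\pi^2<44$, this contradicts the hypothesis. ∎

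## Appendix C. Proof of Theorem 3

We rescale the solution and its dual polynomial around a true frequency, and compare their limits with an explicit pair.

The *spectrum* of a function is the support of its distributional Fourier transform, with $e^{2\pi isx}$ having spectrum $\{s\}$. Let $\mathcal B$ be the class of continuous functions of polynomial growth with spectrum in $[0,1]$. They extend to entire functions. Fix an even Schwartz function $\chi$ with spectrum in $[-1,1]$ and $0\le\chi\le\chi(0)=1$. Put $\chi_R(x)=\chi(x/R)$.

Let $\rho=1-\gamma$ and $S=\{w:\ell_0(w)\ge0,\ \ell_1(w)\ge0\}$. The map
$$\Pi(z)=ie^{-i\pi\rho}z^\rho$$
is a homeomorphism of the closed upper half-plane onto the sector $S$. It is conformal inside and Hölder continuous with exponent $\rho$.

**Lemma C.1.** *Let $q_N$ be finite sums of exponentials with spectrum in $[0,1]$. Suppose $\sigma_N\to\sigma\in(0,1)$ and $\sum_j|q_N(\sigma_Nj)|/(1+j^2)\le C$. Then a subsequence converges locally uniformly in $\mathbb C$ to some $q\in\mathcal B$. In the upper half-plane, $q$ is the Poisson integral of its values on $\mathbb R$.*

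*Proof.* Choose $\omega$ whose Fourier transform is smooth, equals one on $[0,1]$, and has compact support in $(1-1/\sigma,1/\sigma)$. For large $N$, Poisson summation gives
$$q_N(z)=\sigma_N\sum_jq_N(\sigma_Nj)\,\omega(z-\sigma_Nj).$$
The function $\omega$ decays rapidly on horizontal strips. Hence the $q_N$ are locally uniformly bounded, $|q_N(x)|\le C'(1+x^2)$, and $\int|q_N|(1+x^2)^{-1}dx\le C'$. Montel's theorem gives a limit $q\in\mathcal B$ with the same bounds.

The Schwartz function $q(x)e^{2\pi ix/R}\chi_R(x)$ has nonnegative spectrum, so it obeys the Poisson formula. Let $R\to\infty$ and use dominated convergence. ∎

Fix $\zeta=Ae^{-i\pi\vartheta}$ with $A>0$ and $0<\vartheta<\gamma$. Consider finite complex measures satisfying
$$\hat\nu(s):=\int e^{2\pi isx}\,d\nu(x)=\zeta,\qquad0\le s\le1. \tag{9}$$
Call $\nu$ *admissible* if, in addition, $\nu=\nu^0+e^{-i\pi\gamma}\nu^1$ with $\nu^0,\nu^1\ge0$. In that case write
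$$\langle g,\nu\rangle=\operatorname{Re}\int g\,d\nu=\int\ell_0(g)\,d\nu^0+\int\ell_1(g)\,d\nu^1 .$$

**Lemma C.2.** *(a) If (9) holds, then $\int g\,d\nu=\zeta g(0)$ for every bounded $g\in\mathcal B$.*

*(b) Let $\nu$ be admissible, and let $g\in\mathcal B$ satisfy*
$$\int|g(Rx)|\,\frac{dx}{1+x^2}=o(R^\rho)\qquad(R\to\infty). \tag{10}$$
*Then $\int g\chi_R\,d\nu\to\zeta g(0)$.*

*Proof.* (a) For $0<\epsilon<1/2$, the function $g((1-2\epsilon)x)e^{2\pi i\epsilon x}\chi(\epsilon x)$ is Schwartz with spectrum in $[0,1]$. The claim holds for it by Fourier inversion. Let $\epsilon\to0$.

(b) The function $u_R(z)=\Pi\big(iRz/(z+iR)\big)$ is bounded and analytic in the upper half-plane, with values in $S$. On the real line, $|u_R(x)|\le|x|^\rho$. For $|x|\ge R$, the number $iRx/(x+iR)$ has argument in $[\pi/4,3\pi/4]$ and modulus at least $R/\sqrt2$. So $\ell_0(u_R)$ and $\ell_1(u_R)$ are at least $c_0R^\rho$ there, for some $c_0>0$.

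Convolve $u_R$ with the even probability density $\chi/\int\chi$. The result is a bounded, $S$-valued member of $\mathcal B$. It is $O(1)$ at zero, and both linear forms are at least $c_0R^\rho/2$ on it for $|x|\ge R$. Part (a) now gives
$$(\nu^0+\nu^1)\{|x|\ge R\}\le CR^{-\rho}.$$
Consequently,
$$|\hat\nu(s+\epsilon)-\hat\nu(s)|\le\int\min(2,2\pi|\epsilon x|)\,d|\nu|\le C|\epsilon|^\rho .$$

The Fourier transform of $g\chi_R$ is supported in $[-1/R,1+1/R]$. It is bounded by $\|g\chi_R\|_1$, which is $o(R^{1+\rho})$ by (10). On that interval, $\hat\nu-\zeta$ vanishes except on two pieces of length $1/R$, where it is $O(R^{-\rho})$. Fourier inversion gives $\int g\chi_R\,d\nu-\zeta g(0)=o(1)$. ∎

Put $\vartheta'=\gamma-\vartheta$, $x_j=-j-\vartheta$ and $x_j'=j+\vartheta'$ for $j\ge0$. These points are the zeros, all simple, of
$$G(z)=\frac1{\Gamma(\vartheta+z)\,\Gamma(\vartheta'-z)}.$$

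**Lemma C.3.** *(a) The measure*
$$\nu^*=A\sum_jW_j(\vartheta)\,\delta_{x_j}+e^{-i\pi\gamma}A\sum_jW_j(\vartheta')\,\delta_{x_j'}$$
*is admissible.*

*(b) The function $q^*(z)=e^{i\pi(z+\vartheta)}\big(\pi G(z)+iG'(z)\big)$ belongs to $\mathcal B$, maps $\mathbb R$ into $S$, and equals $\Pi+O(1)$ on $\mathbb R$. The real zeros of $\ell_0(q^*)$ are exactly the $x_j$, and those of $\ell_1(q^*)$ are exactly the $x_j'$.*

*Proof.* Let $H(z)=\Gamma(z+\rho)/\Gamma(z)$. The reflection formula gives
$$\pi G(z)=H(\vartheta+z)\sin\pi(\vartheta'-z)=H(\vartheta'-z)\sin\pi(\vartheta+z). \tag{11}$$
For large $z$ in the right half-plane, Stirling's formula gives $H(z)=z^\rho(1+O(1/z))$ and $H'(z)=O(|z|^{\rho-1})$. Hence $G$ has exponential type $\pi$ and is $O(1+|x|^\rho)$ on $\mathbb R$. Moreover, $|G(z)|\ge c_1|z|^\rho e^{\pi|\operatorname{Im}z|}$ on the circles $|z|=n+3/4$, for some $c_1>0$.

(a) For $0\le s\le1$, the integrals of $e^{i\pi(2s-1)z}/(zG(z))$ over these circles tend to zero, so its residues sum to zero. We have $G'(x_j)=-G'(x_j')=(-1)^jj!/\Gamma(j+\gamma)$. Therefore
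$$1=\sum_j(-1)^j\Big[W_j(\vartheta)e^{i\pi(2s-1)x_j}+W_j(\vartheta')e^{i\pi(2s-1)x_j'}\Big].$$
Multiplying by $\zeta$ gives (9). The weights are positive and $O(j^{-1-\rho})$.

(b) Membership in $\mathcal B$ follows from the Paley–Wiener–Schwartz theorem. Substituting (11) gives
$$q^*(x)=ie^{-i\pi\rho}H(\vartheta+x)+O(1)\quad(x\ge0),\qquad q^*(x)=iH(\vartheta'-x)+O(1)\quad(x\le0).$$
Thus $q^*=\Pi+O(1)$. The same substitution gives
$$\pi\ell_0(q^*(x))=H'(\vartheta'-x)\sin^2\pi(\vartheta+x),\qquad\pi\ell_1(q^*(x))=H'(\vartheta+x)\sin^2\pi(\vartheta'-x).$$
Expanding the beta integral $\int_0^1u^{z-1}(1-u)^{-\gamma}du$ and continuing analytically shows that
$$\frac{\pi}{\sin(\pi\gamma)\,H(z)}=\sum_{j\ge0}\frac{\Gamma(j+\gamma)}{j!\,(j+z)}.$$
All residues are positive, so $H'>0$ at every real point other than a pole of $H$. Those poles, at $\gamma-1,\gamma-2,\dots$, are simple. There the double pole of $H'$ cancels the double zero of the squared sine. The remaining zeros are the ones stated. ∎

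We now prove the theorem. It suffices to show that every subsequence has a further subsequence with the stated limits, so we pass to subsequences freely.

*Step 1: the limits of the solution are admissible.* Let $g_N(f)=\lambda^{-1}\sum_t(e_t-\bar e)e^{2\pi itf}$, with $g_N=0$ if $\lambda=0$. Then $|g_N|\le1/2$. Comparing the objective at $\hat c$ and at $c^*$, each with its optimal intercept, gives
$$\|\hat c\|_1-\|c^*\|_1\le\sum_{k,\phi}(\hat c_{k,\phi}-c^*_{k,\phi})\operatorname{Re}\big(e^{-i\phi}g_N(f_k)\big). \tag{12}$$
In particular, $\|\hat c\|_1\le3\|c^*\|_1$. We may therefore assume that the measures on the left of (6) have vague limits $\nu_l^\phi\ge0$. Put $\nu_l=\sum_\phi e^{-i\phi}\nu_l^\phi$ and $M_l=\sum_\phi\nu_l^\phi(\mathbb R)$. Since $N\Delta\to\infty$, we may also assume $\|\hat c\|_1\to\sum_lM_l+M_\infty$ with $M_\infty\ge0$.

Take $\varphi\in C_c^\infty(0,1)$ and $\Psi(x)=\int\varphi(s)e^{2\pi isx}ds$. For $u_t=N^{-1}\varphi(t/N)e^{-2\pi itf_l^*}$, Poisson summation gives
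$$U(f):=\sum_tu_te^{2\pi itf}=\sum_{n\in\mathbb Z}\Psi\big(N(f-f_l^*+n)\big).$$
The sum of sinusoids with coefficients $\hat c-c^*$ equals $e-\bar e-\lambda r$ plus a bounded constant. Pair both sides of this equality with $u$.

- The term $e-\bar e-\lambda r$ contributes $O(\lambda/N)=o(1)$ by Parseval's identity on the grid. Indeed, its transform is $O(\lambda)$ there, and the grid average of $|U|$ is $O(1/N)$.
- The constant contributes $O(|U(0)|)=o(1)$.
- The atom $(k,\phi)$ pairs to $\frac12e^{-i\phi}U(f_k)+\frac12e^{i\phi}U(-f_k)$. Uniformly in $k$, this is $\frac12e^{-i\phi}\Psi(N(f_k-f_l^*))+o(1)$.

Hence $\int\Psi\,d\nu_l=A_le^{-i\phi_l^*}\Psi(0)$. As $\varphi$ is arbitrary and $\hat\nu_l$ is continuous, $\hat\nu_l=A_le^{-i\phi_l^*}$ on $[0,1]$.

By Lemma C.1, we may assume that each $g_N(f_l^*+z/N)$ converges to a bounded member of $\mathcal B$. By Lemma C.2(a), the contribution of $\nu_l$ to the right side of (12) cancels that of the $l$th true sinusoid in the limit. The escaping mass contributes at most $M_\infty/2$. Thus
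$$\sum_lM_l+M_\infty/2\le\|c^*\|_1 .$$
On the other hand, with $v_l=e^{i\psi_l}v$,
$$M_l\ge\sum_\phi\operatorname{Re}(e^{-i\phi}v_l)\,\nu_l^\phi(\mathbb R)=\operatorname{Re}\big(v_lA_le^{-i\phi_l^*}\big),$$
and the right sides sum to $\|c^*\|_1$. So equality holds throughout. It follows that $M_\infty=0$, that $\|\hat c\|_1\to\|c^*\|_1$, and that only the phases $\psi_l$ and $\psi_l+2\pi/L$ occur in $\nu_l$.

Fix $l$ and rotate so that $\psi_l=0$. Then $\nu=\nu_l$ is admissible with $\zeta=A_le^{-i\pi\vartheta_l}$.

*Step 2: the limit of the dual polynomial.* Choose a multiple $h$ of $1/(2D)$ with $\sigma_N=LhN\to1/2$. By (8),
$$\sum_{j\ne0}w_jZ(f_l^*+Ljh)\le Z(f_l^*).$$
The mean of $Z$ along this progression is $2$, so $Z(f_l^*)>0$. Define
$$q_N(z)=\frac{v-p(f_l^*+z/N)}{Z(f_l^*)}.$$
Since $|w|\le C(\ell_0(w)+\ell_1(w))$ on $S$, Lemma C.1 applies. It gives a limit $q\in\mathcal B$ with
$$\ell_0(q(0))+\ell_1(q(0))=1. \tag{13}$$
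The rescaled grid becomes dense, so $q(\mathbb R)\subset S$. By the Poisson formula, $q$ maps the upper half-plane into $S$ as well. The equalities in (3) pass to the limit:
$$\ell_0(q)=0\quad\nu^0\text{-a.e.},\qquad\ell_1(q)=0\quad\nu^1\text{-a.e.} \tag{14}$$

*Step 3: identification of the limit.* By the open mapping theorem and (13), $q$ has no zero in the open upper half-plane. So $F=\Pi^{-1}\circ q$ is analytic there, continuous up to $\mathbb R$, and has nonnegative imaginary part. The Herglotz representation gives
$$F(z)=\kappa z+F_0(z),\qquad\kappa\ge0,\quad\operatorname{Im}F_0\ge0,\quad F_0(iR)=o(R).$$
The harmonic function $\operatorname{Re}(-iF_0)^\rho$ is at least $\cos(\pi\rho/2)|F_0|^\rho$. Being nonnegative, it dominates the Poisson integral of its boundary values. Evaluating at $iR$ gives
$$\int|F_0(Rx)|^\rho\frac{dx}{1+x^2}\le C|F_0(iR)|^\rho=o(R^\rho).$$
Let $g=q-\kappa^\rho q^*\in\mathcal B$. By the Hölder continuity of $\Pi$ and Lemma C.3(b), $|g|\le C(1+|F_0|^\rho)$ on $\mathbb R$. So $g$ satisfies (10).

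By (14) and Lemma C.3(b),
$$\langle g\chi_R,\nu\rangle=-\kappa^\rho\langle q^*\chi_R,\nu\rangle\le0,\qquad\langle g\chi_R,\nu^*\rangle=\langle q\chi_R,\nu^*\rangle\ge0 .$$
By Lemma C.2(b), both quantities tend to $\operatorname{Re}(\zeta g(0))$, which must therefore be zero.

If $\kappa=0$, this says $\operatorname{Re}(\zeta q(0))=0$. But $\zeta$ is a strictly positive combination of $1$ and $e^{-i\pi\gamma}$, and $q(0)\in S$, so this contradicts (13). Hence $\kappa>0$ and $\langle q^*\chi_R,\nu\rangle\to0$. By Fatou's lemma, $\nu^0$ is carried by $\{x_j\}$ and $\nu^1$ by $\{x_j'\}$.

Finally, let $z_0$ be a zero of $G$. The function $e^{i\pi x}G(x)/(x-z_0)$ is a bounded member of $\mathcal B$. It vanishes at every zero of $G$ except $z_0$. Lemma C.2(a) shows that $\nu$ and $\nu^*$ have the same mass at $z_0$. Thus $\nu=\nu^*$, which is (6). ∎

## Appendix D. Proof of Theorem 4

Constants below depend only on $L$ and $\varepsilon$. In the standardized problem, the right side of (3) becomes $s_{k,\phi}$, where
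$$s_{k,\phi}^2=1+\frac1N\sum_t\cos(4\pi f_kt-2\phi)-2\Big(\frac1N\sum_t\cos(2\pi f_kt-\phi)\Big)^2 .$$
Summing geometric series gives $s_{k,\phi}\le1+b(f_k)$, where $b(f)=\min\{1,(N|\sin2\pi f|)^{-1}\}$. It also gives $s_{k,\phi}\ge1-C/N$ on $[\varepsilon,1/2-\varepsilon]$.

Suppose the theorem fails along a sequence $N\to\infty$, at frequencies $f=f^{(N)}$. After a rotation, $X,Y\ge-b$ on the grid and $Z(f)\le C/N$.

Let $h$ be the largest multiple of $1/(2D)$ with $\sigma_N=LhN\le1/(1+\varepsilon)$. Then $\sigma_N\ge1/(2+2\varepsilon)$, and we may assume $\sigma_N\to\sigma\in(0,1)$. Write $Z_j,b_j$ for the values of $Z,b$ at $f+Ljh$.

We have $b_j\le C/N$ for $|j|\le\varepsilon N/2$. Also, any $N$ consecutive $b_j$ sum to $O(\log N)$. Therefore, for every integer $J\ge0$,
$$N\sum_{|j|>J}w_jb_j\le\frac C{J+1}+\frac{C\log N}N. \tag{15}$$
By (8), $\sum_{j\ne0}w_jZ_j\le C/N$. Since $|v-p|\le C(Z+4b)$ on the grid, the functions
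$$q_N(z)=N\big(v-p(f+z/N)\big)$$
satisfy the hypothesis of Lemma C.1. Let $q$ be a limit. By Fatou's lemma, $\sum_{j\ne0}w_j|q(\sigma j)|<\infty$.

For $g(x)=e^{2\pi isx}$ with $0\le s\le1/\sigma$, identity (7) expresses $\sum_{j\ne0}w_jg(\sigma j)$ as a linear combination of $g(0)$ and $g(\pm\sigma/L)$, with coefficients depending only on $L$. By Fourier inversion, the same relation holds for $q(x)e^{2\pi ix/R}\chi_R(x)$ when $R$ is large. By dominated convergence it holds for $q$. It also holds for $q_N$, with $\sigma_N$ in place of $\sigma$. Hence
$$\sum_{j\ne0}w_jq_N(\sigma_Nj)\to\sum_{j\ne0}w_jq(\sigma j).$$
Subtracting the terms with $|j|\le J$ and applying $\ell_0+\ell_1$ gives
$$\lim_{J\to\infty}\ \lim_{N\to\infty}\ N\sum_{|j|>J}w_jZ_j=0. \tag{16}$$

We now contradict (16). Parseval's identity gives $\|r\|_2\le C$. For $1\le t\le N$, the average of $e^{2\pi itLjh}$ over $BN$ consecutive $j$ has modulus at most
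$$\frac1{BN|\sin(\pi t\sigma_N/N)|}\le\frac C{Bt}.$$
By the Cauchy–Schwarz inequality, the corresponding average of $p$ is $O(1/B)$. So for a large fixed integer $B$, the average of $Z_j$ over $N<j\le(B+1)N$ is at least one. Since $Z_j+2b_j\ge0$ for all $j$, (15) gives, for $N>J$,
$$N\sum_{|j|>J}w_jZ_j\ \ge\ \frac B{L^2(B+1)^2}-\frac C{J+1}-\frac{C\log N}N .$$
This contradicts (16). ∎
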